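\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\title{A Short Proof of the Worst-Case Maximal Inequalities\\
for Heavy-tailed Random Vectors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\floor}[1]{\lfloor#1\rfloor}
\newcommand{\norm}[1]{\Vert#1\Vert}
\newcommand{\Real}{\mathbb R}
\newcommand{\Ec}{\mathcal E}
\newcommand{\Eb}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\allowdisplaybreaks

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of Chang's characterization of
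the worst-case expected top-$k$ Euclidean norm of an average of independent
centered random vectors, under a variance constraint and a $q$th envelope
moment constraint. The upper bound comes from one exponential moment. The lower
bound comes from one family of laws for which the maximum over coordinates is
exactly a sum over blocks. Both arguments treat every $k$ directly, use no tail
inequality, and also cover the range of very small variances that the original
characterization excludes. A separate elementary argument recovers the
numerical constant $1/\sqrt{\log4}$, whose earlier proof was computer-assisted.
\end{abstract}

\section{Introduction}
Bounds on the largest coordinates of a sample average are used throughout
high-dimensional statistics. For unbounded summands they are commonly obtained
by truncation; see, for example, \citet{Dumbgen2010}. \citet{Basu2025} proved
such bounds under a finite envelope moment and left the matching lower bounds
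open. \citet{Chang2026a} supplied the lower bounds and extended the problem to
\begin{equation*}
 \Eb\left\|\frac1n\sum_{i=1}^nX_i\right\|_{(k),2},
 \qquad
 \norm{z}_{(k),2}=\left(\sum_{j=1}^k|z|_{(j)}^2\right)^{1/2},
\end{equation*}
where $|z|_{(1)}\ge\cdots\ge|z|_{(p)}$ are the ordered absolute coordinates of
$z\in\Real^p$. The main result of that paper (Corollary~2.7, built on
Theorems~2.2 and~2.3) determines the worst-case value over a finite-moment class
up to universal constants. That result is reproved here. Its sub-Weibull
analogues are not considered.

Most of the work in the original proof lies in the lower bound. The coordinates
there are conditionally independent, so one has to estimate the probability that
one of them is unusually large. We instead provide one coordinate for every
pattern in a product set. Whatever the sample is, some coordinate fits it
optimally in every block, and linearity of expectation gives the bound.

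\section{Finite-moment envelope classes}\label{sec:main}
Throughout, $n,p\ge1$, $k\in[p]=\{1,\ldots,p\}$, $q\ge2$, and $\sigma,B>0$. Call
independent centered random vectors $X_1,\ldots,X_n\in\Real^p$
\emph{admissible} if
\begin{equation*}
 \max_{1\le j\le p}\frac1n\sum_{i=1}^n\Eb X_i(j)^2\le\sigma^2,
 \qquad
 \frac1n\sum_{i=1}^n\Eb\norm{X_i}_\infty^q\le B^q.
\end{equation*}
Let $\Ec_{n,p,k,q}(\sigma,B)$ be the supremum of
$\Eb\norm{n^{-1}\sum_iX_i}_{(k),2}$ over admissible vectors, and let
$\Ec^*_{n,p,k,q}(\sigma,B)$ be the supremum over admissible iid vectors. By
Jensen's inequality, neither changes if $\sigma$ is replaced by
$\sigma\wedge B$. Put
\begin{equation*}
 L=\log(2p/k),\qquad
 \Lambda=\frac{B^2}{(\sigma\wedge B)^2}\left(\frac Ln\right)^{1-2/q},\qquad
 \Delta=\log\Lambda,
\end{equation*}
and define the rate in three regimes by
\begin{equation*}
 R=\begin{cases}
 \min\big\{B,\ (\sigma\wedge B)\sqrt{L/n}\big\},
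   &\text{(i)}\ \ \Delta\le1,\\[3pt]
 \min\big\{B,\ B\{L/(n\Delta)\}^{1-1/q}\big\},
   &\text{(ii)}\ \ 1<\Delta\le L,\\[3pt]
 \min\big\{Bn^{1/q-1},\ (\sigma\wedge B)\sqrt{p/(kn)}\big\},
   &\text{(iii)}\ \ \Delta>1\vee L.
 \end{cases}
\end{equation*}

\begin{theorem}\label{thm:upper}
With $C=7$ in regime {\rm(i)} and $C=4$ in regimes {\rm(ii)} and {\rm(iii)},
\begin{equation*}
 \Ec_{n,p,k,q}(\sigma,B)\le\sqrt k\,\min\{B,CR\}.
\end{equation*}
\end{theorem}

\begin{remark}[Comparison with Theorem~2.2 and Corollary~2.5 of \citet{Chang2026a}]
The constants there are $9$ and $8$ for $k=1$, and general $k$ is reached
through random coordinate subsets and a dyadic summation. We keep the truncation
of \citet{Basu2025} and \citet{Chang2026a}, and replace the remaining steps by
the convexity of $y\mapsto\cosh\sqrt y$. \citet{Dumbgen2010} use this convexity,
and also truncation with exponential moments, for the maximum norm. Applying
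Jensen's inequality across the $k$ largest coordinates is a device from the
analysis of Gaussian order statistics in \citet{Bellec2018} and
\citet{Lecue2018}.
\end{remark}

\begin{theorem}\label{thm:lower}
With $c=1/4$ in regimes {\rm(i)} and {\rm(iii)} and $c=1/11$ in regime
{\rm(ii)},
\begin{equation*}
 \Ec^*_{n,p,k,q}(\sigma,B)\ge c\sqrt k\,R.
\end{equation*}
\end{theorem}

\begin{remark}[Comparison with Theorem~2.3 and Corollary~2.6 of \citet{Chang2026a}]
In regime (ii), the earlier proof gives $1/640$ for $k=1$ through a case
analysis of binomial probabilities. The only probability needed here for that
regime is $(1-1/n)^{n-1}\ge1/e$. Our laws come from an isometric embedding of
$\ell_1^m(\ell_\infty^d)$ in $\ell_\infty^p$. For $d=1$ this is the classical
embedding of $\ell_1^m$, which underlies lower bounds based on shattered sets;
see \citet[Chapter~14]{Devroye1996}. Increasing $d$ lowers the variance without
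changing the envelope. Letting the whole vector vanish with high probability,
and repeating coordinates to handle $k>1$, are taken from \citet{Chang2026a}.
\end{remark}

The two theorems give the characterization.

\begin{corollary}\label{cor:main}
For all $n,p\ge1$, $k\in[p]$, $q\ge2$, and $\sigma,B>0$,
\begin{equation*}
 \frac1{11}\sqrt k\,R\le\Ec^*_{n,p,k,q}(\sigma,B)
 \le\Ec_{n,p,k,q}(\sigma,B)\le7\sqrt k\,R.
\end{equation*}
\end{corollary}

Regimes (i) and (ii) are Corollary~2.7 of \citet{Chang2026a}; regime (iii) is
not characterized there. One numerical constant in Theorem~2.3 of that paper is
better than the one above. The next statement recovers it and is not needed for
Corollary~\ref{cor:main}.

\begin{proposition}\label{prop:constant}
For all $n,p\ge1$, $q\ge2$, and $\sigma,B>0$,
\begin{equation*}
 \Ec^*_{n,p,1,q}(\sigma,B)\ge\frac1{\sqrt{\log4}}
 \min\left\{B,(\sigma\wedge B)\sqrt{\frac{\log(2p)}n}\right\}.
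\end{equation*}
\end{proposition}

For $n\ge2$ we use the Rademacher and three-point laws of \citet{Chang2026a}.
That paper takes the required Rademacher bound from \citet{Chang2026b}, where
sample sizes $2\le n\le276$ are verified by interval arithmetic.
Appendix~\ref{app:lemmas} proves the part of that bound needed here by induction
on $p$.

\appendix
\section{Proofs}
By scaling, assume $B=1$ and $\sigma\le1$. Write $\Ec$ and $\Ec^*$ for the two
suprema, and put $x=L/n$, so that
\begin{equation}\label{eq:basic}
 \sigma^2e^\Delta=x^{1-2/q}.
\end{equation}

\subsection{Proofs for the characterization}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $X_1,\ldots,X_n$ be admissible. Since
$\norm{\cdot}_{(k),2}\le\sqrt k\norm{\cdot}_\infty$, we have $\Ec\le\sqrt k$.
Fix $\tau,u>0$ and set
\begin{equation*}
 \lambda=u/\tau,\qquad U_i=X_i\one\{\norm{X_i}_\infty\le\tau\},\qquad
 Z=\sum_{i=1}^n(U_i-\Eb U_i).
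\end{equation*}
As the $X_i$ are centered,
$\Eb\norm{\sum_iX_i-Z}_\infty\le2\sum_i\Eb\norm{X_i-U_i}_\infty\le2n\tau^{1-q}$.

For $|y|\le\tau$, the exponential series gives
$e^{\lambda y}\le1+\lambda y+y^2e^u/\tau^2$. Apply this to $y=\pm U_i(j)$ and
use independence to get $\Eb\cosh(\lambda Z(j))\le\exp(n\sigma^2e^u/\tau^2)$.
The function $\cosh\sqrt y=\sum_{r\ge0}y^r/(2r)!$ is convex on $[0,\infty)$, and
$\norm Z_{(k),2}^2/k$ is an average of $k$ of the numbers $Z(j)^2$. Hence
\begin{equation*}
 \exp\left(\frac{\lambda\Eb\norm Z_{(k),2}}{\sqrt k}\right)
 \le2\,\Eb\cosh\left(\frac{\lambda\norm Z_{(k),2}}{\sqrt k}\right)
 \le\frac2k\sum_{j=1}^p\Eb\cosh(\lambda Z(j))
 \le\exp\left(L+\frac{n\sigma^2e^u}{\tau^2}\right).
\end{equation*}
Taking logarithms and adding the truncation error, we obtain
\begin{equation*}
 \frac{\Ec}{\sqrt k}\le\frac{x\tau}u+\frac{\sigma^2e^u}{u\tau}+2\tau^{1-q}.
\end{equation*}
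The right-hand side is at most $4x\tau/u$ whenever $\sigma^2e^u\le x\tau^2$ and
$\tau^{-q}\le x/u$. By \eqref{eq:basic}, both conditions hold for the choices
\begin{align*}
 \Delta\le1:&\quad u=1,\quad\tau=\sigma\sqrt{e/x},
   &&4x\tau/u=4\sqrt e\,\sigma\sqrt x\le7\sigma\sqrt x;\\
 \Delta>1:&\quad u=\Delta,\quad\tau=(\Delta/x)^{1/q},
   &&4x\tau/u=4(x/\Delta)^{1-1/q}.
\end{align*}
This settles regimes (i) and (ii). In regime (iii), use $x/\Delta\le1/n$
together with
$\Eb\norm{n^{-1}\sum_iX_i}_{(k),2}\le(\Eb\norm{n^{-1}\sum_iX_i}_2^2)^{1/2}
\le\sigma\sqrt{p/n}$.
\end{proof}

All three lower bounds come from the following construction.

\begin{proposition}\label{prop:blocks}
Let $m\le n$ and $d$ be positive integers with $(2d)^m\le2p/k$, and put
$\theta=m/n$. Then
\begin{align}
 \Ec^*&\ge\frac{\sqrt k}e\min\big\{\theta^{1-1/q},\,\sigma\sqrt{d\theta}\big\},
   \label{eq:sparse}\\
 \Ec^*&\ge\frac{\sqrt k}2\,\sigma\sqrt\theta.\label{eq:dense}
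\end{align}
\end{proposition}

\begin{proof}
Fix $A>0$ and an integer $N\ge m$. Let $I$ be uniform on $[N]$, and let $V$ be
independent of $I$ and uniform on the set $D=\{\pm e_1,\ldots,\pm e_d\}$ of
signed basis vectors of $\Real^d$. For $v=(v_1,\ldots,v_m)\in D^m$, define
\begin{equation*}
 \xi(v)=A\sum_{r=1}^m\one\{I=r\}\langle v_r,V\rangle.
\end{equation*}
Choose one $v$ from each pair $\{v,-v\}$ and list each chosen $\xi(v)$ exactly
$k$ times. This fills $k(2d)^m/2\le p$ coordinates; set the others to zero. The
resulting vector $X$ is centered, and
\begin{equation}\label{eq:moments}
 \Eb X(j)^2\le\frac{A^2m}{Nd},\qquad\Eb\norm X_\infty^q\le\frac{A^qm}N.
\end{equation}
Take iid copies $(I_i,V_i,X_i)$ and put $W_r=\sum_{i=1}^n\one\{I_i=r\}V_i$.
Since $\xi(-v)=-\xi(v)$ and each $v_r$ can be optimized separately,
\begin{equation}\label{eq:identity}
 \left\|\sum_{i=1}^nX_i\right\|_{(k),2}
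 =\sqrt k\,A\max_{v\in D^m}\sum_{r=1}^m\langle v_r,W_r\rangle
 =\sqrt k\,A\sum_{r=1}^m\norm{W_r}_\infty.
\end{equation}
Thus $\Ec^*\ge\sqrt k\,A\theta\,\Eb\norm{W_1}_\infty$ whenever the $X_i$ are
admissible.

For \eqref{eq:sparse}, take $N=n$ and
$A=\min\{\theta^{-1/q},\sigma\sqrt{d/\theta}\}$, which is admissible by
\eqref{eq:moments}. With probability $(1-1/n)^{n-1}\ge1/e$, exactly one $I_i$
equals $1$, and then $\norm{W_1}_\infty=1$.

For \eqref{eq:dense}, we may assume $d=1$. Take $N=m$ and $A=\sigma$, which is
again admissible. Then $\Eb W_1^2=\theta^{-1}$ and
$\Eb W_1^4\le\theta^{-1}+3\theta^{-2}\le4\theta^{-2}$. H\"older's inequality
gives $\Eb|W_1|\ge(\Eb W_1^2)^{3/2}/(\Eb W_1^4)^{1/2}\ge1/(2\sqrt\theta)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Each choice below satisfies $(2d)^m\le e^L=2p/k$. We use $\floor y\ge y/2$ for
$y\ge1$.

In regime (i), apply \eqref{eq:dense} with $d=1$ and
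$m=n\wedge(1\vee\floor L)$. If $x\le1$, then $\theta\ge x/2$, so
$\sigma\sqrt\theta\ge R/\sqrt2$. If $x>1$, then $\theta=1$, and
\eqref{eq:basic} gives $\sigma\ge e^{-1/2}\ge R/2$.

In regime (ii), take $d=\floor{e^\Delta/2}$ and $m=n\wedge\floor{L/\Delta}$.
Then $d\ge e^\Delta/4$ and $\frac12\min\{1,x/\Delta\}\le\theta\le x$. By
\eqref{eq:basic}, $\sigma^2d\theta\ge x^{1-2/q}\theta/4\ge\theta^{2-2/q}/4$.
Therefore \eqref{eq:sparse} gives
\begin{equation*}
 \Ec^*\ge\frac{\sqrt k}{2e}\,\theta^{1-1/q}\ge\frac{\sqrt k}{4e}\,R
 \ge\frac{\sqrt k}{11}\,R.
\end{equation*}

In regime (iii), take $d=\floor{p/k}$ and $m=1$. Then \eqref{eq:sparse} gives
$\Ec^*\ge\sqrt k\,R/(e\sqrt2)\ge\sqrt k\,R/4$.
\end{proof}

This completes the proof of Corollary~\ref{cor:main}.

\subsection{Proof for the numerical constant}

\begin{proof}[Proof of Proposition~\ref{prop:constant}]
Here $L=\log(2p)$. Put $A=\min\{1,\sigma\sqrt x\}$. If $n=1$, the uniform law on
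$\{\pm Ae_1,\ldots,\pm Ae_p\}$ is admissible because $L\le p$, so $\Ec^*\ge A$.
If $p<2^n$, take independent coordinates uniform on $\{\pm\sigma\}$ and apply
Lemma~\ref{lem:rademacher}.

Suppose that $n\ge2$ and $p\ge2^n$. Let $\eta=1\wedge x^{-1}$, and let the
$X_i(j)$ be iid, equal to each of $\pm A$ with probability $\eta/2$ and to zero
otherwise. These vectors are admissible. Each coordinate of their average has
absolute value $A$ with probability $y=2(\eta/2)^n$, so
$\Ec^*\ge A\{1-(1-y)^p\}$. Since $1-e^{-2}>1/\sqrt{\log4}$, it suffices to show
that $-p\log(1-y)\ge2$.

If $x\le1$, then $py=p2^{1-n}\ge2$. If $x>1$ and $n\ge3$, then
$py=\{e^x/(2x)\}^n\ge(e/2)^3>2$. If $x>1$ and $n=2$, then $y=2/L^2$, and with
$h=L-2>0$,
\begin{equation*}
 -p\log(1-y)\ge\frac{2py}{2-y}=\frac{e^L}{L^2-1}
 \ge\frac{7(1+h+h^2/2)}{3+4h+h^2}\ge2.\qedhere
\end{equation*}
\end{proof}

\section{Useful Lemmas}\label{app:lemmas}
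This appendix is used only for Proposition~\ref{prop:constant}. Let
$S=\varepsilon_1+\cdots+\varepsilon_n$ be a sum of independent Rademacher
variables, let $S_1,S_2,\ldots$ be independent copies of $S$, and put
$f_p=\Eb\max_{j\le p}|S_j|$. Define the convex decreasing function
\begin{equation*}
 \psi(y)=\begin{cases}n/(2y),&0<y\le n/2,\\ 2(1-y/n),&n/2\le y\le n.\end{cases}
\end{equation*}
Inequality \eqref{eq:mills} below is a discrete analogue of the Mills ratio
bound of \citet{Sampford1953}. At $t=0$ it is the equal-weight case of the
inequality of \citet{Szarek1976}, for which \citet[Section~5.2]{Tang2026} use
the same Cauchy--Schwarz step.

\begin{lemma}\label{lem:increment}
One has $f_1\ge\sqrt{n/2}$, and $p(f_p-f_{p-1})\ge\psi(f_p)$ for every $p\ge2$.
\end{lemma}

\begin{proof}
Fix $t\ge0$ with $\rho=\Pb(S=t)>0$, and put
\begin{equation*}
 Y=(S-t)_+,\qquad w=\Pb(S>t)+\frac\rho2,\qquad
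 \mu=\frac{\Eb[S\one\{S>t\}]+t\rho/2}w.
\end{equation*}
Thus $\mu$ is the mean of the upper tail when the atom at $t$ receives half its
weight, and $\Eb Y=w(\mu-t)$. We first show that
\begin{equation}\label{eq:excess}
 \mu-t\ge\psi(\mu).
\end{equation}

Let $S'=S-\varepsilon_n$. For every function $h$, exchangeability gives
\begin{equation*}
 \Eb[Sh(S)]=n\Eb[\varepsilon_nh(S)]=\frac n2\,\Eb[h(S'+1)-h(S'-1)].
\end{equation*}
With $h(s)=\one\{s>t\}$, this reads
$\Eb[S\one\{S>t\}]=n\Pb(S=t,\varepsilon_n=-1)=(n-t)\rho/2$. Hence
$\mu=n\rho/(2w)$, and
\begin{equation*}
 w':=\Pb(S'>t)=\Pb(S>t)+\frac{(n-t)\rho}{2n}=w\left(1-\frac{t\mu}{n^2}\right).
\end{equation*}
Since $S'-t$ is odd, $\Eb(S'-t)_+=\Eb Y$. The choices $h(s)=(s-t)_+$ and
$h(s)=s(s-t)_+$ therefore give
\begin{equation*}
 \Eb[SY]=nw',\qquad\Eb[S^2Y]=n(2\Eb Y+tw')\le nw(2\mu-t).
\end{equation*}
From $(\Eb[SY])^2\le\Eb Y\,\Eb[S^2Y]$ we conclude that
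\begin{equation}\label{eq:mills}
 (\mu-t)(2\mu-t)\ge n\left(1-\frac{t\mu}{n^2}\right)^2.
\end{equation}
If $\mu\le n/2$, the right-hand side is at least
$n(1-2t\mu/n^2)\ge n(2\mu-t)/(2\mu)$, which proves \eqref{eq:excess}. If
$\mu>n/2$, then \eqref{eq:excess} follows from
$\Eb Y\ge2\Pb(S>t)=2w(1-\mu/n)$.

For even $n$, take $t=0$. Then $\mu=f_1$, and \eqref{eq:mills} gives
$2f_1^2\ge n$. For odd $n$, adding one more sign leaves $\Eb|S|$ unchanged, so
the same bound holds.

Now let $p\ge2$ and $T=\max_{j<p}|S_j|$. Select an index maximizing
$|S_1|,\ldots,|S_p|$, with ties broken uniformly at random, and let $G$ be the
event that $p$ is selected. By symmetry, $\Pb(G)=1/p$ and
\begin{equation*}
 f_p=\Eb\big[|S_p|\bigm|G\big],\qquad
 p(f_p-f_{p-1})=p\,\Eb(|S_p|-T)_+=\Eb\big[|S_p|-T\bigm|G\big].
\end{equation*}
Condition on $G$ and on $S_1,\ldots,S_{p-1}$, with $T=t$. Index $p$ wins a tie
with probability at most $1/2$, so the conditional mean $\mu'$ of $|S_p|$ is at
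least $\mu$. By \eqref{eq:excess}, $\mu'-t\ge\psi(\mu)\ge\psi(\mu')$. Average
this inequality given $G$ and apply Jensen's inequality.
\end{proof}

\begin{lemma}\label{lem:rademacher}
Let $g_p=\sqrt{(n/2)\log_2(2p)}$. If $1\le p<2^n$, then $f_p\ge g_p$.
\end{lemma}

\begin{proof}
Lemma~\ref{lem:increment} gives $f_1\ge g_1$. Since
$2\max\{|S_1|,|S_2|\}=|S_1+S_2|+|S_1-S_2|$, the same bound for $2n$ signs gives
$f_2\ge\sqrt n=g_2$. For $n\in\{2,3\}$ one has $f_p=n-2(1-2^{1-n})^p$. By
monotonicity in $p$, these two values of $n$ are settled by $f_3=7/4>g_3$ for
$n=2$, and by $f_3>2.15>g_4$ and $f_5>2.5>g_7$ for $n=3$. Assume from now on
that $n\ge4$.

For $3\le p\le2^{n-1}$, we use induction on $p$. If $f_{p-1}\ge g_{p-1}$ but
$f_p<g_p$, then Lemma~\ref{lem:increment} gives $p(g_p-g_{p-1})>\psi(g_p)$.
After multiplication by $g_p/n$, this becomes
\begin{equation*}
 \kappa_p:=\frac{(p/2)\log_2\{p/(p-1)\}}{1+g_{p-1}/g_p}>2a(1-a),
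 \qquad a=\max\left\{\frac12,\frac{g_p}n\right\}.
\end{equation*}
The sequence $\kappa_p$ does not depend on $n$, and it decreases because its
numerator decreases and its denominator increases. If $p\le4$, then
$a^2\le3/8$, so $2a(1-a)>0.47>\kappa_3$. If $p\ge5$, then $a^2\le1/2$, so
$2a(1-a)\ge\sqrt2-1>0.413>\kappa_5$. Both cases are contradictory.

Finally, let $2^{n-1}<p<2^n$ and $M=\max_{j\le p}|S_j|$. Since
$\Pb(|S|=n)=2^{1-n}$ and $\Pb(|S|\ge n-2)=(n+1)2^{1-n}$,
\begin{equation*}
 n-f_p\le2\Pb(M<n)+n\Pb(M<n-2)\le2e^{-1}+ne^{-n-1}<\frac45\le\frac n5.
\end{equation*}
Therefore $f_p^2\ge16n^2/25\ge n(n+1)/2\ge g_p^2$.
\end{proof}

\end{document}
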